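# Tight Guarantees for Fully Dynamic Matroid Center Clustering with Outliers in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The matroid center problem with $z$ outliers asks for balls of minimum radius that cover all but $z$ points of a set $P$ in a metric space, and whose centers are independent in a matroid of rank at most $k$. It contains both $(k,z)$-center clustering and fair $k$-center clustering, and it has an offline 3-approximation.

We determine its approximability when points are inserted and deleted by an oblivious adversary: the optimal ratio is 5. Our algorithm maintains a $(5+\epsilon)$-approximation with at most $z$ outliers in expected update time $\mathrm{poly}(k,z)\,\epsilon^{-1}\log\Delta$, where $\Delta$ is the spread. If $(1+\epsilon)z$ outliers are allowed, the dependence on $z$ disappears. Unless NP = RP, no ratio below 5 is possible in update time $\mathrm{poly}(k)\,n^{0.24}$, even for partition matroids without outliers. With time exponential in $k$ but independent of $n$, the threshold moves to exactly 3.

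For $(k,z)$-center itself, we maintain a $(2+\epsilon)$-approximation with no additional outliers, in update time linear in $k$ and near-linear in $z$. The best previous ratio was $4+\epsilon$, with $(1+\epsilon)z$ outliers.

## 1 Introduction

A clustering often serves as a summary of a data set. Such a summary should tolerate noise, respect restrictions on which points may represent the data, and be cheap to repair when the data changes.

For the $k$-center objective, the first two requirements are well understood offline. With $z$ outliers, the greedy algorithm of Charikar et al. [13] has ratio 3, and linear programming gives the optimal ratio 2 [9]. Restrictions on the centers are commonly modeled by a matroid [14]. The best-known example is fair $k$-center [22], where each demographic group may supply a limited number of centers. Matroid center has a 3-approximation [14], also with outliers [10, 19].

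Less is known for changing point sets in general metrics. Without outliers or constraints, Chan, Guerqin and Sozio [11] and Bateni et al. [4] maintain a $(2+\epsilon)$-approximation, so almost nothing is lost. With outliers, Chan, Lattanzi, Sozio and Wang [12] proved that every constant ratio needs update time $\Omega(z)$. They therefore allowed $(1+\epsilon)z$ outliers and obtained ratio $14+\epsilon$. Biabani, Hennes, La Gordt Dillie, Monemizadeh and Schmidt [6] improved this to $4+\epsilon$, or $6+\epsilon$ if centers must be current points, in update time $\mathcal O(\epsilon^{-3}k^6\log k\log\Delta)$. For matroid center, a dynamic $(3+\epsilon)$-approximation is known in metrics of bounded doubling dimension [24]. We know of no such result, with any constant ratio, for general metrics.

Do these constraints force a dynamic algorithm to be less accurate than an offline one? We show that outliers do not, that matroids do, and exactly by how much.

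### 1.1 Our contribution

Our algorithms may exclude $z+s$ points, for any chosen integer $s\ge0$, and are compared with the optimum for $z$ outliers. Let
$$\rho=\frac{z+s+1}{s+1}.$$
Thus $\rho=z+1$ for $s=0$, and $\rho\le1+1/\epsilon$ for $s=\lfloor\epsilon z\rfloor$. Throughout, $0<\epsilon,\delta\le1/2$.

**Theorem 1.1.** *There is a fully dynamic algorithm for matroid center with $z$ outliers that, at every fixed time and with probability at least $1-\delta$, holds a $(5+\epsilon)$-approximation excluding at most $z+s$ points. Each update takes expected time $\mathrm{poly}(k,\rho)\,\epsilon^{-1}\log(1/\delta)\log\Delta$.*

The ratio 5 is optimal. Let $n$ be the largest number of points present at one time.

**Theorem 1.2.** *Consider an algorithm for partition matroids and $z=0$ that holds an $\alpha$-approximation with probability at least $2/3$ at every fixed time.*

1. *If $\alpha<5$, its expected amortized update time is not $\mathrm{poly}(k)\,n^c$ for any constant $c<1/4$, unless NP = RP.*
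2. *If $\alpha<3$, its expected amortized update time is $\Omega(n^{1/4})$, unconditionally and for a constant $k$.*

*Both statements hold for $\Delta=5$, even if deleted points may be queried and used as centers.*

The range between 3 and 5 behaves differently from both sides.

**Theorem 1.3.** *A $(3+\epsilon)$-approximation for matroid center excluding at most $z$ points can be maintained, with no probability of error, in expected time $(k+z+1)^{\mathcal O(k)}\epsilon^{-1}\log\Delta$ per update.*

So ratio $3+\epsilon$ is attainable in polynomial time, by recomputation, and also in time independent of $n$. Unless NP = RP, no algorithm does both. Under a cardinality constraint there is no such conflict.

**Theorem 1.4.** *For $(k,z)$-center, Theorem 1.1 holds with ratio $2+\epsilon$ and expected update time $\mathcal O(\epsilon^{-1}k\rho\log^2(2\rho)\log(1/\delta)\log\Delta)$.*

For $s=0$, the dependence on $z$ matches the lower bound of [12] up to a factor $\log^2 z$. Ratios below 2 are NP-hard [20]. Our adversary is oblivious, as in [4, 11], whereas [6] considers an adaptive one. In that respect Theorem 1.4 does not subsume [6].

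The obstacle under a matroid constraint is that the only suitable center for a new point may be hidden in a large old cluster. We keep substitutes for such centers, which costs twice the optimal radius. Outliers are handled by a symmetry: among randomly chosen cluster leaders, the outliers attract at most $z$ points in expectation. The lower bound hides centers in four nested layers that change at different speeds. It leaves only their substitutes visible, and choosing well among these is NP-hard.

### 1.2 Further related work

Our leveling structure follows [11] and its use for matroid submodular maximization in [2]. Small summaries for matroid center appear in streaming. Kale [21] obtains ratio $17+\epsilon$, or $51+\epsilon$ with outliers, and Guo et al. [18] obtain ratio $5+\epsilon$ for fair $k$-center without outliers. Neither supports deletions. Serving weighted clusters through matroid intersection is as in [10].

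The random choice of leaders is the Pivot process [1]. Related sampling rules were analyzed for outliers in [5, 15], with additional centers or outliers. The bound on discrepancies in Appendix B is a form of the sensitivity bound of [8], and a similar cancellation argument appears in [7]. Our mixture of short and long runs is modeled on [23]. For recent work on adaptive adversaries, see [3].

### 1.3 Preliminaries

Points come from a metric space $(M,d)$ that carries a matroid of rank at most $k$, where $k\ge1$. Distance queries, independence queries and uniform random choices take unit time. Distances between distinct inserted points lie in a known range $[d_{\min},d_{\max}]$, and $\Delta=\max(2,d_{\max}/d_{\min})$. We write $\mathcal B_X(c,r)=\{p\in X:d(c,p)\le r\}$.

**Definition 1.5** (Matroid center with $z$ outliers). The optimal radius $r_{\rm OPT}$ is the least $r$ for which some independent set $S\subseteq P$ has all but at most $z$ points of $P$ within distance $r$.

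Nothing is required of an algorithm when no such $r$ exists. The uniform matroid gives $(k,z)$-center. A partition matroid has one budget for each color of points.

We use the following **exchange property**. If $S$ is independent and $f\in S\cap\mathrm{span}(J)$, then some $q\in J$ makes $S-f+q$ independent of size $|S|$. Otherwise $J$, and hence $f$, would lie in $\mathrm{span}(S-f)$.

**Fully dynamic model.** The set $P$ starts empty. The metric, the matroid and the sequence of insertions and deletions are fixed in advance. Our algorithms report only centers that currently belong to $P$.

## 2 Algorithm

**Offline algorithm.** Fix a radius guess $r$, and let $T=\lceil4k(k+1)\rho\rceil$. Starting with $P_1=P$, we choose a *pick* $x_i$ uniformly from $P_i$, write $X_i=(x_1,\dots,x_i)$, and set
$$P_{i+1}=\{p\in P_i\setminus\{x_i\}:p\text{ is active for }X_i\}.\tag{1}$$
We stop when this set is empty. The outcome is a *run*, and $X$ denotes its full sequence of picks.

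A pick $x_j$ is a *pivot* if $j\le T$ and it is farther than $2r$ from all earlier pivots. For $i<T$, a point $p$ is *active* for $X_i$ if

* (a) it is farther than $2r$ from all pivots in $X_i$, or
* (b) $p\notin\mathrm{span}(\mathcal B_{X_i}(p,2r))$.

For $i\ge T$, it is active if

* (c) some pivot $c$ has $d(p,c)\le r$ and $p\notin\mathrm{span}(\mathcal B_{X_i}(c,3r))$.

Each point belongs to the *cluster* of the first pivot within distance $2r$ of it, if there is one.

**Guesses for the radius.** Let $\mathcal R$ consist of $0$ and the numbers $\frac12d_{\min}(1+\epsilon/5)^i$ for $i=0,1,\dots$, up to the first one exceeding $d_{\max}$. Then $|\mathcal R|=\mathcal O(\epsilon^{-1}\log\Delta)$, and some $r^*\in\mathcal R$ satisfies $r_{\rm OPT}\le r^*\le(1+\epsilon/5)r_{\rm OPT}$.

### 2.1 Data structure and invariants

We store the picks and the *levels* $L_i=P_i\setminus P_{i+1}$, as linked lists with their sizes. There are two invariants.

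① **Level invariant:** Equation (1) holds for every $i$.

② **Uniform invariant:** conditioned on $X_{i-1}$, the pick $x_i$ is uniform in $P_i$.

We also store the cluster of every point and the size of every cluster. The cluster of a point in $L_i$ is determined by $X_i$. Indeed, for $i<T$ the point is within $2r$ of a pivot in $X_i$, and for $i\ge T$ all pivots are known. We update this information whenever a point enters or leaves a level.

To *rebuild from level $i$* means to continue the offline algorithm from $X_{i-1}$ and $P_i$ with fresh randomness.

### 2.2 Insertion

To insert $p$, do the following for $i=1,2,\dots$

1. Count $p$ as a member of $P_i$.
2. With probability $1/|P_i|$, rebuild from level $i$ with $x_i=p$, and stop.
3. Otherwise keep $x_i$. If $p$ is not active for $X_i$, put it in $L_i$ and stop.

### 2.3 Deletion

Remove $p$ from its level. If $p$ was the pick $x_i$, rebuild from level $i$.

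### 2.4 Sub-routine for choosing centers

A set of pivots is *servable* if its members $c$ can be assigned distinct points $q_c\in\mathcal B_X(c,3r)$ that form an independent set. After each update, we compute a servable set of maximum total cluster size.

This is weighted matroid intersection on the pairs $(c,q)$ with $q\in\mathcal B_X(c,3r)$. One matroid allows at most one pair per pivot. The other requires the second coordinates to be distinct and independent. The problem is solvable in polynomial time [25].

The run is *valid* if the chosen clusters contain at least $|P|-z-s$ points. Its centers $q_c$ then cover these points with radius $5r$.

### 2.5 Combining the parts

For every $r\in\mathcal R$, we maintain $\lceil2\rho\ln(1/\delta)\rceil$ independent runs. We report the centers of a valid run with the smallest $r$.

## 3 Analysis

### 3.1 Maintaining invariants

The first lemma holds for any deterministic definition of "active" under which every point is active for the empty sequence.

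**Lemma 3.1** (Cost of an update). *Suppose that every run has at most $\Lambda$ picks and that an activity test takes time $\tau$. Insertions and deletions preserve both invariants and take expected time $\mathcal O(\Lambda^2\tau)$.*

*Proof.* The level invariant is immediate. Picks following the first pick of a rebuild are uniform by construction.

Condition on the first $i-1$ old picks and on their having been kept. The old $x_i$ is still uniform in the old $P_i$. If the updated point $p$ does not reach level $i$, nothing changes there. Otherwise let $a$ be the size of $P_i$ including $p$. An insertion chooses $p$ with probability $1/a$ and otherwise keeps the old pick. A deletion keeps the old pick unless it is $p$, and in that case draws a fresh one. Either way the new pick is uniform.

In both cases a rebuild starts at level $i$ with conditional probability $1/a$, and it costs $\mathcal O(a\Lambda\tau)$. Summing over the levels proves the bound. ∎

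### 3.2 Approximation guarantee

Fix a time and a guess $r\ge r_{\rm OPT}$, and let $S^*$ be an optimal set of centers. Partition $P$ into a set $Z$ of at most $z$ *outliers* and sets $O_f\subseteq\mathcal B_P(f,r)$ for $f\in S^*$, whose points are the *inliers*. Each $O_f$ has diameter at most $2r$, so it contains at most one pivot.

**Lemma 3.2** (Substitute centers). *The set of all inlier pivots is servable.*

*Proof.* Let $c\in O_f$ be a pivot. We claim that $f\in\mathrm{span}(\mathcal B_X(c,3r))$. This is clear if $f$ is a pick. Otherwise $f$ is inactive for some $X_i$. If $i\ge T$, the claim follows because (c) fails. If $i<T$, it follows because (b) fails and $\mathcal B_{X_i}(f,2r)\subseteq\mathcal B_X(c,3r)$.

Distinct inlier pivots have distinct optimal centers. Apply the exchange property to these centers one at a time, starting from $S^*$. ∎

For $i\le T$, let $U_i$ be the set of points farther than $2r$ from all pivots in $X_i$. We keep all quantities constant once the run has ended. For $i<T$, condition (a) gives $U_i\subseteq P_{i+1}$, and $x_{i+1}$ is a pivot exactly when it lies in $U_i$. So the next lemma applies.

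**Lemma 3.3** (Symmetry). *Suppose that in every step, given the past, all points of $U_i$ are equally likely to become the next pivot. For any fixed set $Z$, let $\Psi_i$ be $|Z\cap U_i|$ plus the total size of the clusters created so far by pivots in $Z$. Then $\mathbf E[\Psi_i]=|Z|$.*

*Proof.* Join two points of $U_i$ if their distance is at most $2r$. A new pivot in $Z$ increases $\Psi$ by its number of neighbors outside $Z$. A new pivot outside $Z$ decreases $\Psi$ by its number of neighbors in $Z$. Summed over all possible pivots, every edge leaving $Z$ contributes once with each sign. The expected change is therefore zero, and $\Psi_0=|Z|$. ∎

**Lemma 3.4** (Success probability). *If $r\ge r_{\rm OPT}$, a run is valid with probability at least $1/(2\rho)$.*

*Proof.* Put $\bar z=z+s+1$ and $I_i=|U_i\setminus Z|$. Exactly $\Psi_T+I_T$ points lie outside the clusters of inlier pivots. By Lemma 3.2, the run is valid if this number is less than $\bar z$.

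At most $k(k+1)$ of the first $T$ picks are inliers. Indeed, at most $k$ inliers are pivots. Any other such pick in $O_f$ satisfies (b), so it increases the rank of the picks in $O_f$. This happens at most $k$ times for each $f$.

For $i<T$, the set $P_{i+1}$ contains at least $I_i$ inliers and at most $z$ outliers. Step $i+1$ thus picks an inlier with conditional probability at least $I_i/(I_i+\bar z)$. Since $I_i\ge I_T$,
$$\mathbf E\Big[\frac{I_T}{I_T+\bar z}\Big]\le\frac{k(k+1)}T\le\frac1{4\rho}.$$
Using $\min(I,\bar z)\le2\bar zI/(I+\bar z)$, we get $\mathbf E[\min(I_T,\bar z)]\le(s+1)/2$. Lemma 3.3 and Markov's inequality give
$$\Pr[\Psi_T+I_T\ge\bar z]=\Pr[\Psi_T+\min(I_T,\bar z)\ge\bar z]\le\frac{z+(s+1)/2}{\bar z}=1-\frac1{2\rho}.\qquad∎$$

### 3.3 Computing the update time

*Proof of Theorem 1.1.* Each pick after the first $T$ increases the rank of $\mathcal B_{X_i}(c,3r)$ for one of at most $T$ pivots. Every run therefore has at most $(k+1)T$ picks, even when its radius guess is too small. Activity tests, cluster labels and the sub-routine take time polynomial in this number. Lemma 3.1 now gives the update time.

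By Lemma 3.4, all runs for $r^*$ are invalid with probability at most $\delta$. Otherwise the reported radius is at most $5r^*\le(5+\epsilon)r_{\rm OPT}$. ∎

Theorems 1.3 and 1.4 are proved in Appendices A and B.

## 4 Lower bounds

We use two known gap problems.

* **Feige [17].** There is $\gamma>0$ with the following property. For formulas with three distinct variables per clause and five occurrences per variable, it is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than a $1-\gamma$ fraction of the clauses.
* **Dinur, Guruswami, Khot and Regev [16].** For every $\eta>0$, it is NP-hard to distinguish hypergraphs with a vertex cover of at most an $\eta$ fraction of the vertices from those in which every vertex cover has at least a $1-\eta$ fraction.

Set $\eta=\gamma/15$ and apply both reductions to the same SAT instance. Disjoint copies preserve both gaps. We may therefore assume that the number $m$ of clauses equals the number of vertices, and we identify the vertices with the clauses. Put $\kappa=\lfloor\eta m\rfloor$.

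Two clauses are *linked* if they share a literal. A clause is linked to at most 13 clauses, including itself.

### 4.1 The visible instance

Points have *types*, arranged in six layers.

| Layer | Types | Parents of a type | Budget for centers |
|---|---|---|---|
| 0 | hyperedges | its clauses | 0 |
| 1 | clauses | its literals | $\kappa$ in total |
| 2 | literals | its copy | one per variable |
| 3 | copies of the literals | the type in layer 4 | the number of literals, in total |
| 4 | one type | none | 1 |
| 5 | one point $b$ | none | 1 |

The last column defines a partition matroid. Let $k$ be the sum of the budgets, and let $\mu$ be the maximum of $k$ and the number of types in any layer.

For an integer $N$ and $\ell\le4$, a *batch* of layer $\ell$ consists of $N^\ell$ fresh points of each type in that layer. The procedure $\mathrm{Play}(\ell)$ inserts such a batch, calls $\mathrm{Play}(\ell-1)$ exactly $N$ times if $\ell\ge1$, and deletes the batch. The update sequence inserts $b$ and calls $\mathrm{Play}(4)$. It has at most $11\mu N^4$ updates, and $n\le6\mu N^4$.

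A *checkpoint* is a time at which a batch of layer 0 has just been fully inserted. Two points *meet* if they are both present at some checkpoint. Points that do not meet have distance 5 if exactly one of them is in layer 0, and distance 4 otherwise. Distinct points that meet have the following distance $d$.

| Layers | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| 0 | 2 | 3 or 5 | 4 or 5 | 5 | 5 | 5 |
| 1 | | 2 or 4 | 3 or 4 | 4 | 4 | 4 |
| 2 | | | 2 or 4 | 3 | 3 | 3 |
| 3 | | | | 2 | 3 | 2 |
| 4 | | | | | 2 | 1 |

The smaller of two values applies exactly to:

* a hyperedge and a clause linked to one of its clauses;
* a hyperedge and a literal of one of its clauses;
* two linked clauses;
* a clause and one of its literals;
* two points of the same literal.

**Lemma 4.1** (Consistency). *The function $d$ is a metric. Let $u$ and $h$ meet, and let the type of $h$ be a parent of the type of $u$. For every other point $x$:*

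*(i) $d(u,x)\le d(h,x)+1$;*

*(ii) $d(h,x)\le d(u,x)+1$ if $x$ was inserted before the batch of $u$.*

*Proof.* The only pairs at distance 1 consist of $b$ and a point of layer 4. Their distances to any third point differ by at most 1. So the triangle inequality could fail only as $5>2+2$. But distance 5 requires exactly one endpoint in layer 0, and no pair at distance 2 has exactly one endpoint there.

For (i) and (ii) we distinguish three cases.

**Case 1: $x$ does not meet $u$.** Then $x$ does not meet $h$, or it lies in a lower layer than $h$. Either way $d(h,x)\ge3$, which suffices if $d(u,x)=4$. Otherwise $d(u,x)=5$, and exactly one of $u,x$ is in layer 0. If it is $u$, then $x$ does not meet $h$, and $d(h,x)=4$. If it is $x$, then $h$ is in layer at least 2, and $d(h,x)\ge4$. Both inequalities follow.

**Case 2: $x$ meets $u$ and lies in a lower layer than $h$.** Then $x$ was not inserted before the batch of $u$, so only (i) is claimed. Again $d(h,x)\ge3$. Moreover, $d(u,x)=5$ only if $x$ is in layer 0 and $u$ is not, and then $d(h,x)\ge4$.

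**Case 3: $x$ meets $u$ and lies in the layer of $h$ or above.** The possible pairs $(d(h,x),d(u,x))$ are:

* $(2,3),(3,4),(4,3),(4,4),(4,5)$ for $u$ in layer 0;
* $(2,3),(3,4),(4,3),(4,4)$ for $u$ in layer 1;
* $(2,3),(3,3)$ for $u$ in layer 2;
* $(2,3),(1,2)$ for $u$ in layer 3.

In each pair the entries differ by at most 1. ∎

### 4.2 Hiding an optimal solution

Suppose that the formula is satisfiable and that the hypergraph has a vertex cover of size at most $\kappa$. Fix a checkpoint and end the sequence there.

*Select* the clauses of the vertex cover, the literals of a satisfying assignment, and all types of layers 3 and 4. For each selected type, choose one of its present points uniformly at random and call it *hidden*.

Every type in layers 0 to 3 has a selected parent; fix one. Join each present non-hidden point of these layers to the hidden point of that parent by an edge of length 1. These edges form vertex-disjoint stars, and distinct leaves of a star have $d$-distance 2. Let $d'$ be the shortest-path metric obtained by adding the stars to the complete graph with lengths $d$.

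The hidden points together with $b$ are independent, and under $d'$ they cover all present points with radius 1. All nonzero distances remain in $[1,5]$.

**Lemma 4.2** (Few distances change). *If $d'$ and $d$ differ on a pair, then one of its points is hidden in some layer $\ell$, and the other was inserted in or after the current batch of layer $\ell-1$.*

*Proof.* Take a shortest path between the two points with the fewest edges. No hidden point in its interior is incident with a star edge of the path. Two such edges could be replaced by one edge of length 2, and a single one could be removed by Lemma 4.1(i). Consecutive ordinary edges can be merged.

Up to reversal, the path therefore has the form $h,u$ or $h,u,x$ or $h,u,u',h'$, where $hu$ and $u'h'$ are its star edges. The first form satisfies the claim. So does the second, by Lemma 4.1(ii). The third satisfies it if $h$ and $h'$ lie in different layers. If they lie in the same layer, the path has length at least $4\ge d(h,h')$, so the distance has not changed. ∎

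**Lemma 4.3** (Indistinguishability). *Let an algorithm as in Theorem 1.2 have expected amortized update time at most $t\ge1$ on the visible instance, and let $N\ge600\mu t$. Under the assumption of this subsection, the following holds with probability at least $1/2$. At a uniformly random checkpoint of the visible instance, the output is independent and has every present point of layer 0 within $d$-distance $\alpha$.*

*Proof.* Choose the checkpoint and the hidden points at random. Execute the algorithm under $d$ and under $d'$ with the same random bits. The executions agree until a pair from Lemma 4.2 is queried. The execution under $d$ is independent of our choices.

Fix $\ell\in\{1,\dots,4\}$. There are $N^{5-\ell}$ calls of $\mathrm{Play}(\ell-1)$, and the one containing the checkpoint is uniform among them. Under $d$, it contains at most $11\mu tN^{\ell-1}$ distance queries in expectation. A given point of layer $\ell$ is hidden with probability at most $N^{-\ell}$. So a hidden point of layer $\ell$ is queried during this call with probability at most $22\mu t/N$.

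Hence the executions differ with probability at most $88\mu t/N$. The output under $d$ is an independent set containing a hidden point with probability at most $\mu/N$. These bounds sum to less than $1/6$.

With probability at least $2/3$, the output under $d'$ is independent and has radius at most $\alpha$. Outside the two events above, it equals the output under $d$ and contains no hidden point. By Lemma 4.2, its distances to layer 0 are then the same in both metrics. ∎

### 4.3 Proof of Theorem 1.2

**Part 1.** Suppose the update time is $\mathrm{poly}(k)\,n^c$ with $c<1/4$. On the visible instance this is $\mathrm{poly}(\mu)N^{4c}$, so some $N$ polynomial in $\mu$ satisfies the hypothesis of Lemma 4.3.

We simulate the algorithm on the visible instance, whose construction needs neither an assignment nor a vertex cover. We accept if, at some checkpoint, the output is independent and has all present points of layer 0 at distance less than 5. We abort after ten times the bound on the expected running time. By Lemma 4.3 and Markov's inequality, a satisfiable SAT instance is accepted with probability at least $2/5$.

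Now suppose that an unsatisfiable instance is accepted. Only present centers in layers 1 and 2 can be at distance less than 5 from a present point of layer 0. Those in layer 1 give a set $J$ of at most $\kappa$ clauses. Those in layer 2 give a partial assignment. By the distance table, every hyperedge contains a clause that is satisfied by this assignment or linked to a clause of $J$. Such clauses form a vertex cover of size at most
$$(1-\gamma)m+13\kappa\le(1-2\eta)m,$$
a contradiction. Thus SAT is in RP.

**Part 2.** Use the construction with one clause, one hyperedge containing it, and $\kappa=1$. Then $k$ and $\mu$ are constants. Under $d$, every admissible center is at distance at least 3 from layer 0. For $\alpha<3$, Lemma 4.3 therefore forces $t=\Omega(N)=\Omega(n^{1/4})$. ∎

## A How to reach ratio $3+\epsilon$

We replace the definition of "active" by one derived from a procedure that reads points one at a time.

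Fix $r\in\mathcal R$. The state of the procedure is a set $F$ and a collection of *scenarios*. A scenario has at most $z$ discarded points and at most $k$ balls. A ball is either *fixed*, with radius $3r$ and center in $F$, or *pending*, with radius $2r$, a center $c$ and an independent set $J_c$. Initially $F=\emptyset$ and there is one empty scenario. Reading $p$ has three steps.

1. If $|F|<k^2+z$ and $p\notin\mathrm{span}(\mathcal B_F(p,2r))$, add $p$ to $F$.
2. For every pending ball with $d(p,c)\le r$ and $p\notin\mathrm{span}(J_c)$, add $p$ to $J_c$.
3. Replace each scenario whose balls miss $p$ by all of its extensions that respect the limits. An extension discards $p$, or adds a pending ball at $p$ with $J_p=\emptyset$, or adds a fixed ball at a point of $F$.

Call $p$ *active* for $X_i$ if reading it after $x_1,\dots,x_i$ changes the state. The final state of a run is then also the state after reading *all* of $P$, in the order $x_1$, the rest of $L_1$, $x_2$, the rest of $L_2$, and so on.

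A final scenario is *valid* if its fixed centers, together with one point from each $J_c$, form an independent set. That set covers every non-discarded point with radius $3r$.

**Lemma A.1.** *If $r\ge r_{\rm OPT}$, some final scenario is valid.*

*Proof.* Use $S^*$, $Z$ and $O_f$ from Section 3.2. Even without the size test in Step 1, each $F\cap O_f$ would be independent, so $|F|\le k^2+z$. The test therefore never prevents an addition, and every point $p$ read so far lies in $\mathrm{span}(\mathcal B_F(p,2r))$.

We follow one scenario while modifying $S^*$ by exchanges. Suppose its balls miss the point $p$ being read.

* If $p\in Z$, discard it.
* If $p\in O_f$ and $f$ has been read, possibly as $p$ itself, exchange $f$ for some $q\in\mathcal B_F(f,2r)$. Add the fixed ball at $q$.
* If $p\in O_f$ and $f$ has not been read, add the pending ball at $p$.

In the last two cases the new ball contains $O_f$. Each $f$ is thus used at most once, and the limits are respected.

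If a pending ball at $c$ was created for $O_f$, then $f$ is read later, and Step 2 ensures $f\in\mathrm{span}(J_c)$. Exchanging these centers at the end proves validity. ∎

*Proof of Theorem 1.3.* Every scenario ever created is identified by a sequence of at most $k+z$ choices. At most $k$ of them add a ball, and each of these has at most $k^2+z+1$ options. For every $r$, there are thus $(k+z+1)^{\mathcal O(k)}$ scenarios.

Each scenario is replaced at most once, and before that it changes at most $k^2$ times in Step 2. The set $F$ changes at most $k^2+z$ times. Hence the number of picks, the time for an activity test, and the time for checking validity by enumeration are all $(k+z+1)^{\mathcal O(k)}$.

We maintain one run per guess by Lemma 3.1 and report a valid scenario for the smallest possible $r$. By Lemma A.1, its radius is at most $3r^*$. ∎

## B How to reach ratio $2+\epsilon$ for $(k,z)$-center

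Under a cardinality constraint, the pivots themselves can be the centers. A *$T$-run* repeatedly chooses a uniform uncovered point as a pivot and makes the uncovered points within distance $2r$ its cluster. It stops after $T$ pivots or when all points are covered. It is valid if its $k$ largest clusters miss at most $z+s$ points.

**Lemma B.1** (Linear update time). *A $T$-run can be maintained in expected time $\mathcal O(T)$ per update.*

*Proof.* We store the clusters and the uncovered remainder as linked lists. On an update, we record the old cluster sizes and construct the new run while replaying the old one.

Let $A$ and $B$ be the points not yet covered in the old and the new run, and let $D=A\triangle B$. Initially $|D|=1$. The unprocessed old lists will hold exactly $A\cap B$, and a separate list holds $B\setminus A$. The recorded sizes determine $|A|$.

While neither run has ended, choose $v$ as follows. With probability $|B\setminus A|/|A\cup B|$, draw it uniformly from $B\setminus A$. Otherwise take the next old pivot. Given the steps so far, the next old pivot is uniform in $A$, so $v$ is uniform in $A\cup B$. It becomes the next pivot of each run in which it is uncovered. In particular, new pivots are uniform in $B$.

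If $v\in A\cap B$, we reuse its old list and add the nearby points of $B\setminus A$, at cost $\mathcal O(1+|D|)$. If $v\in D$, we spend $\mathcal O(|A\cup B|)$ on scanning and moving points. The latter has probability $|D|/|A\cup B|$, so the expected cost of a step is $\mathcal O(1+|D|)$.

Call points within distance $2r$ neighbors. A choice $v\in A\cap B$ decreases $|D|$ by its number of neighbors in $D$. A choice $v\in D$ increases $|D|$ by at most its number of neighbors in $A\cap B$. Hence $|D|$, stopped when the loop ends, is a supermartingale, and $\mathbf E|D|\le1$ throughout. There are at most $2T$ steps, with total expected cost $\mathcal O(T)$.

Finally, we complete the new run with fresh pivots and collect its remainder. If $A$ or $B$ is empty, or both runs have $T$ pivots, this costs $\mathcal O(T(1+|D|))$. Otherwise one run has $T$ pivots and the other has $T-j$ with $j\ge1$. The cost is then $\mathcal O(j|A\cup B|)$. At least $j$ earlier steps had $v\in D$, and $A\cup B$ only shrinks, so the amounts allotted to those steps cover this cost. ∎

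Now fix $r\ge r_{\rm OPT}$ and view a $T$-run as a prefix of an unlimited run. Let $W_T$ be the total size of the clusters of inlier pivots chosen after step $T$.

**Lemma B.2** (Truncation). *For $g>0$ and $0<\theta\le1/4$, some $T=\mathcal O(k(1+z/g)\log(1/\theta))$, depending only on these parameters, satisfies $\Pr[W_T\ge g]\le\theta$.*

*Proof.* Let $q=g/(g+z)$. While at least $g$ inliers are uncovered, each pivot is an inlier with probability at least $q$. There are at most $k$ inlier pivots. By a Chernoff bound, fewer than $g$ inliers remain after $\lceil(2k+8\ln(2/\theta))/q\rceil$ steps, except with probability $\theta/2$. Condition on such a prefix. At most $g+z$ points remain.

Call an uncovered inlier *heavy* if more than $g/(2k)$ uncovered points lie within distance $2r$ of it. No point becomes heavy later, and a heavy point is covered in the next step with probability at least $q/(2k)$. After another $\lceil(2k/q)\ln(4/\theta)\rceil$ steps, the expected number of heavy points is at most $g\theta/4$. Let $T$ be the total number of steps.

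Apply Lemma 3.3 to the rest of the run, with the heavy points in place of $Z$. Their clusters have expected total size at most $g\theta/4$, so this size is below $g/2$ except with probability $\theta/2$. The other inlier pivots contribute at most $k\cdot g/(2k)$. ∎

*Proof of Theorem 1.4.* In an unlimited run, let $Y$ be the number of points in clusters of outlier pivots, and put $G=z+s+1-Y$. Then $G\le\rho(s+1)$, and Lemma 3.3 gives $\mathbf E[G]\ge s+1$. There are at most $k$ inlier pivots, so the $T$-run is valid whenever $W_T<G$.

For $0\le j\le\lceil\log_2\rho\rceil$, let $g_j=2^{j-1}(s+1)$ and $\theta_j=4^{-j-1}$. Let $T_j$ be given by Lemma B.2 for these values. Pointwise,
$$G\le\frac{s+1}2+\sum_jg_j\,\mathbf 1[G\ge g_j].$$
Taking expectations gives $\sum_j2^j\Pr[G\ge g_j]\ge1$. If $p_j$ is the probability that a $T_j$-run is valid, then
$$\sum_j2^jp_j\ge1-\sum_j2^j\theta_j\ge\frac12.$$

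For every guess and every $j$, maintain $2^j\lceil2\ln(1/\delta)\rceil$ independent $T_j$-runs. All runs for $r^*$ are invalid with probability at most $\delta$. Otherwise a valid run with the smallest guess has radius at most $2r^*$.

The $k$ largest clusters of a run are found by linear-time selection. The update time follows from Lemma B.1 and
$$\sum_j2^jT_j=\mathcal O\Big(\sum_jk(j+1)(2^j+\rho)\Big)=\mathcal O(k\rho\log^2(2\rho)).\qquad∎$$

This proof uses only that optimal clusters have diameter at most $2r$. The guarantee therefore also holds against an optimum whose centers lie anywhere in $M$, which is the benchmark of [6]. We do not know whether the product $kz$ in the case $s=0$ can be replaced by $k+z$.
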